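# Learning equilibrium with hidden actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brafman and Tennenholtz proved that an efficient learning equilibrium (ELE) exists in unknown repeated games when the players observe each other's actions and payoffs. We determine what remains possible when actions are hidden, for two players with deterministic payoffs in $[0,1]$ and undiscounted average rewards. If both payoffs are observed, the smallest incentive to deviate that can be guaranteed in all games is exactly $3/2-\sqrt2$. It is $\max\{3/2-\sqrt2,\,1-2\eta\}$ if the players may fall at most $\eta$ short of the payoffs of a Nash equilibrium, and $\max\{3/2-\sqrt2,\,1/2-\sqrt{2\eta}\}$ if they must come within $\eta$ of the weak Pareto frontier. With side payments, an exact Pareto-ELE exists. Finally, suppose each player observes only its own action and payoff. Then an ELE exists for all games with outcomes in a given set if and only if that set consists of a zero-sum part (up to rescaling) and a totally ordered part lying above it.

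*Keywords:* Learning equilibrium; Ex-post equilibrium; Imperfect monitoring; Repeated games; Lower bounds

## 1. Introduction

A designer who is handed a learning algorithm for a multi-agent environment is free to replace it. Brafman and Tennenholtz [6] therefore asked that the algorithms be best responses to one another, whichever game is being played. They also asked that the algorithms quickly earn the payoffs of a Nash equilibrium (an ELE) or, using side payments, the maximal social surplus (a Pareto-ELE). They proved that both goals can be met if each player sees its opponent's action and its opponent's payoff.

Are both observations needed? It is shown in [6] that the opponent's payoff cannot be dispensed with. About hidden actions, that paper has one result, and it is positive: common-interest games have an ELE even if each player sees only its own action and payoff. In those games, of course, a player's own payoff reveals the other's. This suggests two ways of improving the results. Perhaps seeing both payoffs is always enough. Failing that, perhaps the common-interest result extends to other known relations between the payoffs.

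Hidden actions create a difficulty that has nothing to do with private preferences. A player who never uses an action cannot be told apart from a player who does not have it. By appearing to have no choice, it can make its opponent adapt to it. We measure the effect of this exactly.

1. *Incentives.* When both payoffs are observed, every pair of learning algorithms allows a gain of at least $3/2-\sqrt2\approx0.086$ per stage from deviating in some game. There is a pair that allows no more. We also find the full trade-off between this gain and the Nash benchmark (Theorem 2).
2. *Economic efficiency.* Without side payments, Pareto optimality raises the unavoidable gain to $1/2$, and we again find the full trade-off (Theorem 3). With side payments the gain is zero, so the Pareto-ELE theorem of [6] does not need observed actions (Theorem 4).
3. *Special classes.* We find all sets of outcomes for which an ELE exists when the players see only their own actions and payoffs (Theorem 5). Among connected sets, only ordinal common interest and zero-sum conflict qualify.

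All results concern two players, deterministic payoffs, and average rewards. The lower bounds allow arbitrarily slow learning, while the matching algorithms need polynomially many stages.

The next two sections fix notation and define the model. Section 4 gives an algorithm and a necessary and sufficient condition for existence. Sections 5–7 prove the results listed above, and Section 8 discusses related work.

## 2. Basic notions

A *game* $G=(A,B)$ is a $k\times k$ matrix, $k\ge2$, whose entries $G(r,s)=(A(r,s),B(r,s))\in[0,1]^2$ are called *outcomes*. Player 1 chooses the row and player 2 the column. Inequalities and maxima of vectors are taken coordinatewise, and $z-\varepsilon$ means $(z_1-\varepsilon,z_2-\varepsilon)$. The segment between $p$ and $q$ is $[p,q]$.

The convex hull $F(G)$ of the outcomes is the set of *feasible* points. Let $M_i(G)$ be the largest payoff of player $i$, and $v_i(G)$ its probabilistic maximin value. We omit $G$ when it is clear. Some feasible point is at least $v$: let both players use maximin strategies. Some feasible point is at most $v$: let each use the strategy that holds the other to its value.

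Write $H\preceq_1G$ if the games have the same size and every row of $H$ is a row of $G$. Define $H\preceq_2G$ in the same way with columns. A class of games is *closed* if, together with $G$, it contains every $H\preceq_iG$ for $i=1,2$. An example is the class $\mathcal G(\Omega)$ of all games, of all sizes, with outcomes in a set $\Omega\subseteq[0,1]^2$. A function $m=(m_1,m_2)$ of the game is *monotone* if $H\preceq_iG$ implies $m_i(H)\le m_i(G)$.

Let $K_r$ be the convex hull of row $r$. For $\theta\ge0$, the *leader value* of player 1 is

$$S_1^\theta(G)=\max_r\ \min\{z_1: z\in K_r,\ z_2\ge\max_sB(r,s)-\theta\}.$$

This is what player 1 secures by committing to a row, if the reply is within $\theta$ of optimal. Define $S_2^\theta$ symmetrically. Both $v$ and $S^\theta$ are monotone and at most $M$.

Fix a row attaining $S_1^\theta$ and call it the *leader's row*. If $p$ is an outcome in that row that is best for player 2, then

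$$p\ge(S_1^\theta,\,v_2).\tag{1}$$

We use the anytime version of the algorithm Exp3 [2], as analyzed in [8, Theorem 3.1]. At each stage, rewards in $[0,1]$ are attached to $k$ actions, possibly depending on past play. The learner sees only the reward of the action it takes. For every $t$, its expected total reward in $t$ stages is at least the expected total attached to any fixed action, less $2\sqrt{tk\ln k}\le2k\sqrt t$. By averaging, the same holds for any fixed mixed action.

Thus Exp3 run on a player's own payoffs secures its maximin value. Run on one minus the opponent's payoffs, it holds the opponent to the opponent's maximin value. In each case the total expected error is at most $2k\sqrt t$.

## 3. Learning equilibrium with hidden actions: definition

A game $G$ from a known class is played repeatedly. The players know $k$ but not $G$. Under *payoff monitoring*, each observes its own action and both payoffs after every stage. Under *strict imperfect monitoring* [6], each observes only its own action and payoff. A *policy* chooses actions on the basis of these observations, and may use private randomness and memory.

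Given a pair of policies, let $U_i(G,t)$ be the expected average payoff of player $i$ over the first $t$ stages. Let $U_i(G)=\liminf_tU_i(G,t)$. Each of the following properties is required for every game in the class.

- The pair is an *$\varepsilon$-learning equilibrium* if no unilateral deviation by a player $i$ raises $U_i(G)$ by more than $\varepsilon$. For $\varepsilon=0$ it is a *learning equilibrium*.
- It has *Nash shortfall at most $\eta$* if $U(G)\ge NV-\eta$ for the payoff vector $NV$ of some Nash equilibrium of the one-shot game $G$.
- It is *$\eta$-optimal* if $U(G)$ is an $\eta$-optimal point, meaning that no feasible point exceeds it by more than $\eta$ in both coordinates.

An $\varepsilon$-learning equilibrium is *efficient* if there is a polynomial $T$ with the following property. For all $\delta>0$ and $t\ge T(k,1/\delta)$, we have $|U_i(G,t)-U_i(G)|\le\delta$, and no deviation raises $U_i(G,t)$ by more than $\varepsilon+\delta$. Efficiency refers to the number of stages.

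An efficient learning equilibrium with Nash shortfall zero is an ELE in the sense of [6]. (That definition also allows a probability of failure in its inequality between expected payoffs, which we do not need.) Conversely, an ELE is a learning equilibrium in which each player receives at least its smallest Nash payoff. Our impossibility proofs for ELE use only this consequence. Our existence proofs allow a deviator to know the game and to see all past actions and payoffs.

**Lemma 1.** *Under either form of monitoring, an $\varepsilon$-learning equilibrium satisfies $U_i(G)\ge U_i(H)-\varepsilon$ whenever $H\preceq_iG$ and both games are in the class.*

**Proof.** Take $i=1$. In $G$, player 1 can simulate its prescribed policy and, whenever that policy selects $r$, play a row of $G$ equal to row $r$ of $H$. Both policies then receive observations distributed as in $H$. The deviation therefore earns $U_1(H)$. □

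## 4. Learning equilibrium with hidden actions: existence

It turns out that the only obstacle to existence is a conflict between the two leader values.

**Theorem 1.** *Let $\mathcal C$ be a closed class and $\varepsilon\ge0$. Under payoff monitoring, $\mathcal C$ has an $\varepsilon$-learning equilibrium if and only if every $G\in\mathcal C$ has a feasible point $z\ge S^\varepsilon(G)-\varepsilon$. In that case it has an efficient one.*

The algorithm follows the explore, play and punish scheme of [6], with one addition. During a fixed exploration schedule, a player with hidden actions can assemble a fictitious row out of pieces of its real rows. Sparse random tests expose such rows.

A *sweep* is a block of $k^2$ stages in which player 1 plays each row $k$ times in turn, while player 2 cycles through the columns. The algorithm takes as a parameter a *target* $u(G)\in F(G)$ for each $G\in\mathcal C$.

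**The audit algorithm.**

*Explore.* Perform a sweep and record the outcomes as a matrix $H$. If $H\notin\mathcal C$, punish. Otherwise number the subsequent stages $1,2,\dots$, and call those numbered by perfect squares *test stages*.

*Play.* At non-test stages, follow a sequence of cells determined by $H$. The sequence is chosen so that, for every $n$, its first $n$ outcomes in $H$ sum to within 2 of $n\,u(H)$ in each coordinate. Check that each observed outcome agrees with $H$.

*Test.* Assign the test stages cyclically to the $k$ rows and $k$ columns. In a test of row $r$, player 1 plays $r$. Player 2 plays a uniformly random column $s$ and checks that the outcome is $H(r,s)$. Columns are tested symmetrically.

*Punish.* A player whose check fails runs Exp3 on one minus the opponent's payoffs from then on.

**Claim 1.** *Let $m\ge v$ be monotone, and suppose $m(G)-\varepsilon\le u(G)\le m(G)$ for all $G\in\mathcal C$. Under the audit algorithm, $|U_i(G,t)-u_i(G)|\le4k^2/\sqrt t$. A deviating player $i$ has expected average payoff at most $m_i(G)+7k^2/\sqrt t$. Hence the algorithm is an efficient $\varepsilon$-learning equilibrium with $U=u$.*

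The proof is in Appendix A. Note that the target needs an upper bound as well as a lower one. A player who is paid too well in one game will imitate that game in another. The next lemma supplies such targets.

**Lemma 2.** *Fix a game and $\theta\ge0$. Let $l\le m$ be vectors with $m\ge\max\{v,S^\theta\}$ and $l\le M-\theta$. If some feasible point is at least $l$, then there is a feasible $u$ with $l\le u\le m$ such that either $u=m$ or $u$ is $\theta$-optimal.*

**Proof.** Apply the definition of $S_1^\theta$ to a row in which player 2's payoff $M_2$ occurs. This gives a feasible $f$ with $f_1\le m_1$ and $f_2\ge M_2-\theta\ge l_2$. We first prove:

(∗) If a feasible $z\ge l$ has $z_1\ge m_1$, then either the required $u$ exists, or there is a feasible point directly above $m$.

The segment $[f,z]$ meets the vertical line through $m$ at height at least $l_2$. Let $h$ be the highest feasible point on this line. If $h_2>m_2$, we have the second alternative. Otherwise $l\le h\le m$. Suppose a feasible $y$ exceeded $h$ by more than $\theta$ in both coordinates. Then $f_2\ge y_2-\theta>h_2$, so $[f,y]$ would meet the line above $h$, which is impossible. Thus $u=h$ works, and (∗) follows. Its mirror image, with the players exchanged, holds too.

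Now take a Pareto-optimal feasible $z\ge l$. If $z\le m$, put $u=z$. Otherwise (∗) or its mirror image applies. The second alternative of each supplies the hypothesis of the other. So either $u$ exists, or there are feasible points both directly above $m$ and directly to its right. In the latter case $m$ lies in the convex hull of these two points and a feasible point $w\le v\le m$. Put $u=m$. □

**Proof of Theorem 1.** Suppose an $\varepsilon$-learning equilibrium is given. Let $H$ consist of $k$ copies of row $r$ of $G$. Player 2 can earn $\max_sB(r,s)$ in $H$ by playing a constant column, so $U_2(H)\ge\max_sB(r,s)-\varepsilon$. Every limit point $z$ of $U(H,t)$ therefore lies in $K_r$ and has $z_2\ge\max_sB(r,s)-\varepsilon$. Taking $r$ to be the leader's row gives $U_1(H)\ge S_1^\varepsilon(G)$. By Lemma 1 and symmetry, $U(G)\ge S^\varepsilon(G)-\varepsilon$. Any limit point of $U(G,t)$ is then the required feasible point.

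Conversely, put $m=\max\{v,S^\varepsilon\}$, which is monotone, and $l=m-\varepsilon$. Some feasible point is at least $l$. If $m=S^\varepsilon$, this is the hypothesis. If $m=v$, it was noted in Section 2. In the two remaining cases it follows from (1) or its mirror image. Apply Lemma 2 with $\theta=\varepsilon$, and then Claim 1. □

Call three outcomes $o,p,q$ a *battle of the sexes* if $o_1<q_1<p_1$ and $o_2<p_2<q_2$.

**Corollary 1.** *Under payoff monitoring, $\mathcal G(\Omega)$ has a learning equilibrium if and only if $\Omega$ contains no battle of the sexes.*

**Proof.** Given such a triple, the game $\begin{pmatrix}p&o\\o&q\end{pmatrix}$ has $S^0=(p_1,q_2)$, and no feasible point is at least this vector.

Conversely, suppose a game violates the condition of Theorem 1 with $\varepsilon=0$. In the leader's row, let $p$ be best for player 2, with ties broken against player 1. Choose $q$ symmetrically in a column attaining $S_2^0$. Then $S^0=(p_1,q_2)$, so $q_1<p_1$ and $p_2<q_2$. The outcome $o$ where this row and column cross has $o_1\le q_1$ and $o_2\le p_2$. Equality in either would contradict the tie-breaking. □

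## 5. Arbitrary games

We now turn to the class of all games. Let

$$\varepsilon^*=\tfrac32-\sqrt2,$$

the solution of $\varepsilon+\sqrt{2\varepsilon}=1/2$.

**Theorem 2.** *Let $\varepsilon,\eta\ge0$. Under payoff monitoring, the class of all games has an $\varepsilon$-learning equilibrium with Nash shortfall at most $\eta$ if and only if*

$$\varepsilon\ge\max\{\varepsilon^*,\,1-2\eta\}.$$

*When one exists, it can be taken efficient. The lower bound holds for every fixed $k\ge2$.*

For $\eta=1$ the benchmark is vacuous, so $\varepsilon^*$ is the optimal bound for arbitrary pairs of algorithms. For $\eta=0$ only the trivial bound $\varepsilon=1$ is possible. If the same error is allowed in both requirements of an ELE, the smallest possible error is $1/3$.

**Proof of the lower bound.** We use $2\times2$ games, duplicating actions if $k>2$. For $0<b<1$, consider

$$G_b=\begin{pmatrix}(1,b)&(0,0)\\(0,0)&(b,1)\end{pmatrix}.$$

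Let $H$ consist of copies of the first row. Then $U(H)=\lambda(1,b)$ for some $\lambda\in[0,1]$. Player 2 can earn $b$ in $H$, so $(1-\lambda)b\le\theta$ with $\theta=\varepsilon$. Lemma 1 gives $U_1(G_b)\ge1-\theta/b-\varepsilon$. The second column gives the same bound on $U_2(G_b)$. Since $U_1(G_b)+U_2(G_b)\le1+b$,

$$\varepsilon\ge\frac12-\frac b2-\frac\theta b.\tag{2}$$

With $\theta=\varepsilon$ and $b=\sqrt2-1$, this is $\varepsilon\ge\varepsilon^*$.

Next, for small $\delta>0$, consider

$$\begin{pmatrix}(1-\delta,\delta)&(0,0)\\(1,0)&(\delta,1-\delta)\end{pmatrix}.$$

The second row is strictly dominant, and the only Nash payoff is $(\delta,1-\delta)$. Payoffs sum to at most 1, so $U_1\le\delta+\eta$. In the game made of copies of the first row, the only Nash payoff is $(1-\delta,\delta)$, so there $U_1\ge1-\delta-\eta$. Lemma 1 gives $\varepsilon\ge1-2\eta-2\delta$. Let $\delta\to0$. □

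For the upper bound we must show that no game, of any size, is worse than these. The following lemma reduces the question to three points.

**Lemma 3.** *Fix a game and $\varepsilon,\eta,\theta\ge0$. Let $p$ be as in (1), let $o$ lie in the convex hull of the leader's row, and let $q\in[0,1]^2$ satisfy $q_1\ge o_1$.*

*(a) Suppose $\varepsilon+\sqrt{2\theta}\ge1/2$. Let $\sigma$ satisfy $\sigma\le z_2$ for all $z\in[o,q]$ with $z_1\ge q_1-\theta$. Then some point of $[p,q]$ is at least $(S_1^\theta-\varepsilon,\ \sigma-\varepsilon)$.*

*(b) Suppose $\varepsilon+(\sqrt\theta+\sqrt\eta)^2\ge1$. Then some point of $[p,q]$ is at least $(S_1^\theta-\varepsilon,\ q_2-\eta)$.*

**Proof.** Translate $o$ to the origin, shifting $S=S_1^\theta$ and $\sigma$ accordingly. Write $p=(P,b)$ and $q=(a,Q)$. Then $a,b\ge0$ and $P,Q\le1$. By the definition of the leader value, $S\le z_1$ for every $z\in[o,p]$ with $z_2\ge b-\theta$. In both parts, the required second coordinate is at most $Q$.

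If $a\ge P$ or $b\le\theta$, then $S\le a$ and $q$ works. If $b\ge Q$, then $p$ works. So assume $a<P$ and $\theta<b<Q$. Put $\alpha=a/P$ and $\beta=b/Q$. Taking $z=(1-\theta/b)p$, and using $b\le\beta$ and $P\le1$, gives

$$S-\varepsilon\le P(1-\theta/\beta-\varepsilon).\tag{3}$$

(a) If $a\le\theta$, then $\sigma\le0$ and $p$ works. Otherwise, in the same way as (3), $\sigma-\varepsilon\le Q(1-\theta/\alpha-\varepsilon)$. Now $\theta/\beta+\beta/2\ge\sqrt{2\theta}\ge1/2-\varepsilon$, and likewise for $\alpha$. With $x=1-\alpha$ and $y=1-\beta$, we obtain

$$S-\varepsilon\le P(1-y/2),\qquad\sigma-\varepsilon\le Q(1-x/2).$$

Let $\lambda=y^2/(x^2+y^2)$. Then

$$(1-\lambda)p+\lambda q=\bigl(P(1-\lambda x),\ Q(1-(1-\lambda)y)\bigr).$$

This point works, because $2xy\le x^2+y^2$ gives $\lambda x\le y/2$ and $(1-\lambda)y\le x/2$.

(b) Let $\mu=\min\{1,\eta/(1-\beta)\}$. The point $\mu p+(1-\mu)q$ is at least $(\mu P,\,Q-\eta)$. By the Cauchy–Schwarz inequality,

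$$\frac\theta\beta+\frac\eta{1-\beta}\ge(\sqrt\theta+\sqrt\eta)^2\ge1-\varepsilon.$$

So $\mu\ge1-\theta/\beta-\varepsilon$, and (3) completes the proof. □

In particular, take a column attaining $S_2^\theta$. Let $q$ be its best outcome for player 1, and let $o$ be the outcome where it crosses the leader's row. Part (a), with $\sigma=S_2^\theta$, shows:

$$\text{if }\varepsilon+\sqrt{2\theta}\ge\tfrac12,\text{ then some feasible point is at least }S^\theta-\varepsilon.\tag{4}$$

**Proof of the upper bound in Theorem 2.** Assume $\varepsilon\ge\varepsilon^*$ and $\varepsilon+2\eta\ge1$, and put $\theta=\min\{\varepsilon,\eta\}$. We first check the two numerical hypotheses of Lemma 3.

If $\theta=\eta$, they follow from $\sqrt{2\eta}\ge\min\{1,2\eta\}$ and $\varepsilon+4\eta\ge1$. If $\theta=\varepsilon$, the first follows from $\varepsilon\ge\varepsilon^*$, and the second reads $2\varepsilon+\eta+2\sqrt{\varepsilon\eta}\ge1$. This is clear for $\varepsilon\ge1/3$, since $\eta\ge\varepsilon$. Otherwise $1/12<\varepsilon<1/3$ and $\eta\ge(1-\varepsilon)/2$. Then $2\varepsilon+\eta\ge5/8$ and $2\sqrt{\varepsilon\eta}\ge2\sqrt{11/288}>3/8$, as needed.

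Choose a Nash payoff vector $NV(G)$ for each game. Let $N_i(G)$ be the largest payoff of player $i$ in any Nash equilibrium of any $H\preceq_iG$. Then $N$ is monotone and $v\le NV\le N\le M$. Put

$$m=\max\{v,\,S^\theta,\,N-\eta\},\qquad l=\max\{m-\varepsilon,\,NV-\eta\}.$$

The function $m$ is monotone, $l\le m$, and $l\le M-\theta$. By Lemma 2 and Claim 1, it remains to find a feasible point that is at least $l$.

Let $q\in F(G)$ be the payoff vector of an equilibrium attaining $N_2$. In that equilibrium, player 1 best responds to a mixture of columns of $G$. Hence $q_1\ge v_1$. Also $q_1\ge o_1$, where $o$ is the expected outcome of the leader's row against that mixture.

Each $l_i$ equals one of

$$S_i^\theta-\varepsilon,\qquad v_i-\varepsilon,\qquad N_i-\eta-\varepsilon,\qquad NV_i-\eta.$$

Up to exchanging the players, the following cases are exhaustive.

1. $l_1=S_1^\theta-\varepsilon$. If $l_2=S_2^\theta-\varepsilon$, use (4). If $l_2=v_2-\varepsilon$, use (1). Otherwise $l_2\le q_2-\eta$, and Lemma 3(b) applies.
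2. $l_1=v_1-\varepsilon$, and $l_2$ has one of the last three forms. Then $q\ge l$.
3. $l_1=N_1-\eta-\varepsilon$, and $l_2$ has one of the last two forms. Put weight $\min\{\eta,1\}$ on a best outcome of player 1, and the rest on a best outcome of player 2. Since $1-\eta\le\eta+\varepsilon$, the result is at least $(M_1-\eta-\varepsilon,\,M_2-\eta)\ge l$.
4. $l=NV-\eta$. Use $NV$. □

## 6. Pareto-ELE

We now replace the Nash benchmark by economic efficiency. We begin without side payments.

**Theorem 3.** *Let $\varepsilon,\eta\ge0$. Under payoff monitoring and without side payments, the class of all games has an $\eta$-optimal $\varepsilon$-learning equilibrium if and only if*

$$\varepsilon\ge\max\{\varepsilon^*,\ \tfrac12-\sqrt{2\eta}\}.$$

*When one exists, it can be taken efficient. The lower bound holds for every fixed $k\ge2$.*

**Proof.** With $\theta=\min\{\varepsilon,\eta\}$, the condition is equivalent to $\varepsilon+\sqrt{2\theta}\ge1/2$.

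For necessity, return to the derivation of (2). In the game $H$, $\eta$-optimality implies $(1-\lambda)b\le\eta$. So (2) holds with the present $\theta$. If $0<\theta<1/2$, take $b=\sqrt{2\theta}$. If $\theta=0$, let $b\to0$. If $\theta\ge1/2$, there is nothing to prove.

For sufficiency we use a version of Raiffa's arbitration point [15]. Let $d$ be the value of the zero-sum game $A-B$, with player 1 maximizing. Put

$$e_1=\max_{z\in F}\min\{z_1,\,z_2+d\},\qquad e_2=e_1-d=\max_{z\in F}\min\{z_1-d,\,z_2\}.$$

Some feasible point is at least $e$, and none exceeds $e$ in both coordinates. Deleting rows can only shrink $F$ and lower $d$. Deleting columns can only shrink $F$ and raise $d$. So $e$ is monotone.

Moreover, $e\ge v$. Indeed, let player 1 use a maximin strategy for $A$, and player 2 an optimal strategy in $A-B$. The resulting point has $v_1\le z_1\le z_2+d$, so $e_1\ge v_1$. The other coordinate is symmetric.

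Put $m=\max\{v,S^\theta,e-\theta\}$ and $l=m-\varepsilon$. Then $m$ is monotone and $l\le M-\theta$. We show that some feasible point is at least $l$. If neither $m_i$ equals $S_i^\theta$, then $m\le e$ and we are done. So let $m_1=S_1^\theta$, say. The cases $m_2=v_2$ and $m_2=S_2^\theta$ are covered by (1) and (4).

Suppose that $m_2=e_2-\theta$, and let $p$ be as in (1). If $p_2\ge e_2$, then $p$ works. Otherwise choose an outcome $o$ in the leader's row with $o_1-o_2\le d$. Every row contains one, by the definition of $d$. Since $o_2\le p_2<e_2$,

$$e_1-o_1\ge e_2-o_2>0.$$

Thus $[o,e]$ has slope at most 1, and each of its points with $z_1\ge e_1-\theta$ has $z_2\ge e_2-\theta$. Lemma 3(a), with $q=e$ and $\sigma=e_2-\theta$, gives a point of $[p,e]$ that is at least $l$. Replacing $e$ by a feasible point that is at least $e$ makes this point feasible.

Lemma 2 now gives a target $u$ that is $\theta$-optimal or equal to $m$. In the latter case $u\ge e-\theta$, so it is again $\theta$-optimal. Apply Claim 1. □

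Now suppose that after each stage a player may pay a nonnegative amount to the other, who observes the payment. A player's utility is its payoff plus its net receipts. An efficient learning equilibrium with $U_1+U_2=W$, where $W=\max_{r,s}(A+B)(r,s)$, is a Pareto-ELE in the sense of [6]. Payments remove the incentive to hide actions altogether.

**Theorem 4.** *Under payoff monitoring with side payments, the class of all games has a Pareto-ELE.*

**Proof.** We divide the surplus according to the cooperative-competitive value [12,15]:

$$u=\Bigl(\frac{W+d}2,\ \frac{W-d}2\Bigr).$$

This is monotone, because deleting actions cannot raise $W$ and moves $d$ as described above. From $A-B\ge2A-W$ we get $d\ge2v_1-W$, that is, $u_1\ge v_1$. Similarly $u_2\ge v_2$. In particular, $0\le u_i\le2$.

Change the Play step of the audit algorithm as follows. The players use the first cell of $H$ with maximal surplus. If the outcome agrees with $H$, the player who received more than $u_i(H)$ pays the excess to the other. The recipient treats underpayment as a failed check. No other payments are prescribed.

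At a non-test stage that passes the honest player's checks, a deviator $i$ nets at most $u_i(H)$. At all other stages it receives no payment. The deviation bound in Appendix A therefore holds with $m=u$. Without deviations, each player receives exactly $u_i(G)$ at all but at most $k^2+\sqrt t$ of the first $t$ stages. Both estimates of Claim 1 follow, with $\varepsilon=0$. □

## 7. Strict imperfect monitoring

Theorem 3 of [6] gives an ELE for $\mathcal G(\Omega)$ under strict imperfect monitoring when $\Omega$ is the diagonal. We now find all sets $\Omega$ for which this is possible. There are no side payments in this section.

Call $\Omega$ *layered* if $\Omega=Z\cup C$, where $Z$ lies on a line of negative slope, $C$ is totally ordered by $\le$, and $z\le c$ for all $z\in Z$ and $c\in C$. Either part may be empty.

**Theorem 5.** *Let $\Omega\subseteq[0,1]^2$. The class $\mathcal G(\Omega)$ has an ELE under strict imperfect monitoring if and only if $\Omega$ is layered. The same is true under payoff monitoring.*

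Call two outcomes $p,q$ *opposed* if $(p_1-q_1)(p_2-q_2)<0$.

**Proof of necessity.** Suppose $\Omega$ is not layered. We find three outcomes from which a battle of the sexes can be built using lotteries.

*Step 1: the three outcomes.* We claim that there are opposed $p,q\in\Omega$ and a point $w\in\Omega$, off their line, that is not at least both of them. Suppose not. As $\Omega$ is not totally ordered, it has an opposed pair. Let $Z$ be the part of $\Omega$ on the line through that pair, and let $C$ be the rest. Any two distinct points of $Z$ are opposed, so every point of $C$ is at least every point of $Z$. If $c,c'\in C$ were opposed, some $z\in Z$ would be off their line. Then $z\ge c\ge z$, which is impossible. So $\Omega$ would be layered, and the claim follows.

Positive affine changes of the players' payoff scales do not affect the argument below. Use them to make $p=(1,0)$ and $q=(0,1)$.

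We may assume $w_1+w_2<1$. Indeed, suppose $w_1+w_2>1$. One coordinate of $w$ is less than 1, say $w_2$. Then $w$ and $q$ are opposed, and $p$ lies strictly below their line $(1-w_2)z_1+w_1z_2=w_1$. Exchange the names of $p$ and $w$, and rescale again.

*Step 2: lotteries.* Let $c,c'$ be opposed or equal outcomes, and let $\lambda\in[0,1]$ be a multiple of $1/n$. Consider the $n\times n$ game whose entry $(r,s)$ is $c$ if $(r+s)\bmod n<\lambda n$, and $c'$ otherwise. Either player can force the expected outcome $\lambda c+(1-\lambda)c'$ by playing uniformly. The feasible set is a decreasing segment or a point, so this is the only Nash payoff. Call the game a *lottery* with this value.

There is a lottery $O$ whose value $o$ satisfies $o_1<1$, $o_2<1$ and $o_1+o_2<1$. If both coordinates of $w$ are less than 1, use the constant game $w$. If $w_1\ge1$, then $w_2<0$. In that case $w$ is opposed to $q$, and we mix the two with a small positive rational weight on $w$. The case $w_2\ge1$ is symmetric.

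Choose rationals $\lambda,\mu$ with

$$\max\{0,o_1\}<\lambda<\mu<\min\{1,1-o_2\}.$$

Let $L_1$ and $L_2$ be lotteries between $p$ and $q$ with values $(\mu,1-\mu)$ and $(\lambda,1-\lambda)$. Use the same $n$ for all three lotteries.

*Step 3: the game.* Player 1 chooses $(a,r,r')$ and player 2 chooses $(b,s,s')$, where $a,b\in\{1,2\}$ and the other coordinates lie in $\{1,\dots,n\}$. The outcome is $L_a(r,s)$ if $a=b$, and $O(r',s')$ otherwise. This game $G$ belongs to $\mathcal G(\Omega)$, and its payoffs sum to at most 1 in every cell.

Let $H\preceq_1G$ be obtained by replacing each row $(2,r,r')$ by $(1,r,r')$. Consider a Nash equilibrium of $H$, and suppose that $b=2$ has positive probability. Player 1's expected payoff is the sum of a term depending on $r$ and a term depending on $r'$. So the distribution of $r'$ is a best response in $O$ to the distribution of $s'$ given $b=2$. The latter is also a best response in $O$ to the former. The actions that player 2 uses with $b=2$ therefore pay it $o_2$. But $b=1$ with uniform $s$ pays $1-\mu>o_2$, a contradiction.

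Hence $b=1$ in every Nash equilibrium of $H$. Player 1 then receives at least $\mu$, since it can choose $r$ uniformly. By Lemma 1, an ELE has $U_1(G)\ge\mu$. Symmetrically, restrict player 2 to $b=2$ and use $\lambda>o_1$. This gives $U_2(G)\ge1-\lambda$. The two bounds sum to more than 1, which is impossible. □

**Proof of sufficiency.** Let $\Omega=Z\cup C$ be layered. A game in $\mathcal G(\Omega)$ that has an outcome in $C$ has a cell paying $(M_1,M_2)$. In any other game, $\alpha A+\beta B$ is constant, where $\alpha,\beta>0$ depend only on $\Omega$. The players need not know which case they are in. Because of ties, neither may be able to recognize a best cell alone.

**The signalling algorithm.**

*Explore.* Perform a sweep. Player $i$ records its payoffs, their maximum $\ell_i$, and the set $X_i$ of cells at which it received $\ell_i$.

*Signal.* Devote a block of $k^2$ stages to each cell. In each block, player 2 plays its part of a sweep. Player 1 does so too if the cell is in $X_1$, and otherwise plays the first row throughout. Player 2 *marks* the cell if its payoffs in the block repeat those of the initial sweep. Then do the same with the roles exchanged.

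*Settle.* Player $i$ selects the first cell of $X_i$ that it has marked, and defends if there is none. It plays its coordinate of that cell, except at test stages, where it plays uniformly at random. Test stages are those numbered by perfect squares, counting from the end of the Signal step. The player defends as soon as it receives less than $\ell_i$ at a non-test stage, or more than $\ell_i$ at a test stage.

*Defend.* The player runs Exp3 on its own payoffs from then on.

The first two steps take at most $3k^4$ stages. All errors below are $O(k^4/\sqrt t)$ in expected average payoff, with a constant depending only on $\Omega$.

First, the algorithm secures $v_i$ against any opponent. If $\ell_i\ge v_i$, at most $\sqrt t+1$ stages of Settle pay less than $v_i$. Suppose $\ell_i<v_i$. Every action of the opponent has a reply paying at least $v_i$, so each test ends Settle with conditional probability at least $1/k$. The length $\tau$ of Settle thus has $\mathbb E\sqrt\tau\le k$, and $\mathbb E\min\{\tau,t\}\le\sqrt t\,\mathbb E\sqrt\tau\le k\sqrt t$. In both cases Exp3 secures $v_i$ afterwards.

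If $\alpha A+\beta B$ is constant, the minimax theorem shows that this constant is $\alpha v_1+\beta v_2$, and $v$ is the Nash payoff. A player who secures its own value then holds the other to its value. Both ELE requirements follow.

Suppose instead that some cell pays $(M_1,M_2)$. There are two cases.

*Each player's payoff depends on the other's action.* That is, $B$ has two different rows and $A$ has two different columns. A block in which the sender holds its action fixed then looks different from the initial sweep. So each player marks exactly the other's set. Both settle forever on the first cell of $X_1\cap X_2$. This is a Nash equilibrium paying $(M_1,M_2)$, and no deviation can pay more.

*Some player's payoff does not depend on the other's action.* Say that all rows of $B$ are equal. Whatever player 1 does, player 2 marks every cell and settles forever on the same column $s$, which pays it $M_2$. Put $a^*=\max_rA(r,s)$. No policy gives player 1 more than $a^*$ at the subsequent non-test stages. The prescribed policy attains $a^*$ up to the stated error: during Settle because $\ell_1=M_1\ge a^*$, and afterwards by the guarantee of Exp3. Finally, $(a^*,M_2)$ is a Nash payoff. □

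If $Z$ has two distinct points and $C$ is nonempty, then $C$ lies at a positive distance from the line containing $Z$. So for connected $\Omega$, an ELE exists exactly when $\Omega$ is totally ordered or lies on a line of negative slope.

For example, consider the games with $B(r,s)=1-A(r,s)^2$. Each payoff reveals the other, so our two forms of monitoring coincide. By Corollary 1 and Theorem 1, this class has an efficient learning equilibrium. By Theorem 5, it has no ELE.

## 8. Discussion

The two existence theorems of [6] for repeated games with perfect monitoring have almost the same proof, yet they respond very differently when actions are hidden. Under payoff monitoring, the optimal bound on the gain from deviating is:

| Requirement on the payoffs | Optimal bound |
|---|---|
| At least those of a Nash equilibrium | $1$ |
| Weakly Pareto optimal, no side payments | $1/2$ |
| None, no side payments | $3/2-\sqrt2$ |
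| Maximal surplus, with side payments | $0$ |

### 8.1. Related work

The closest work is [6], from which we take the solution concepts, the sweep, and the use of a learning algorithm as a punishment. Later papers treat symmetric games with imperfect monitoring [7], robustness to failures [1], and a multiplicative measure of the gain from deviating [4]. We know of no earlier determination of the optimal gain with hidden actions, or of the outcome sets in Theorem 5.

A learning equilibrium is an ex-post equilibrium. Hörner and Lovo [11] characterize belief-free equilibria with observed actions by incentive and individual rationality constraints, and give examples of non-existence. Lemma 1 and Claim 1 are in that spirit. Fudenberg and Yamamoto [10] prove ex-post folk theorems with an unknown monitoring structure. They need identifiability conditions, which fail here because one player can imitate another game perfectly. Tomala [18] studies observable payoff vectors when the game is known.

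The idea of obtaining a leader's payoff by persisting in one action is familiar from the theory of reputation [9]. Schipper [16] uses strategic teaching to show that uncoupled heuristics which converge to Nash equilibrium in all games are not themselves in equilibrium. Our second example in Section 5 is of this kind. Shah and Marden [17] show that completely uncoupled welfare-maximizing algorithms are not incentive compatible. These two impossibility results prescribe what the algorithms converge to, and keep payoffs private. The bound $\varepsilon^*$ needs neither assumption, and it is attained.

For $\varepsilon=0$, failure of the condition in Theorem 1 is, up to tie-breaking, what Moulin [14] calls competition for the first move. The arbitration points in Section 6 go back to Raiffa [15], and monotonicity in actions is one of the axioms of Kalai and Kalai [12]. Games with an outcome that is best for both players were studied by Aumann and Sorin [3]. Signalling through payoffs and random inspections have been used in multi-player bandits [5], and sparse tests are a standard device in undiscounted repeated games with imperfect monitoring [13].

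### 8.2. Noise and additional players

Our tests use the assumption that payoffs are deterministic. With noise, a player may be able to present a mixed action as a pure one, and the leader values would have to reflect this. Our punishments use the assumption that there are two players, so that a failed check identifies the deviator. We do not know the optimal bounds when either assumption is dropped.

## Appendix A. Proof of Claim 1

We first construct the sequence used in the Play step. By Carathéodory's theorem, $u(H)$ is a convex combination of at most three outcomes, with weights $\lambda_c$. At step $n$, choose a cell $c$ that has so far been used fewer than $n\lambda_c$ times. One exists because the counts sum to $n-1$. By induction, after step $n$ each count exceeds $n\lambda_c$ by less than 1. These differences sum to zero, so their positive parts sum to at most 2, as do their negative parts. Since payoffs lie in $[0,1]$, the sum of the first $n$ outcomes is within 2 of $n\,u(H)$ in each coordinate.

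If both players follow the algorithm, then $H=G$ and no check fails. Among the first $t$ stages there are at most $k^2$ exploration stages and $\sqrt t$ tests. The total payoff of player $i$ thus differs from $t\,u_i(G)$ by at most $k^2+\sqrt t+2\le4k^2\sqrt t$.

Now let player 1 deviate arbitrarily while player 2 follows the algorithm; the other case is symmetric. Put $c=m_1(G)\ge v_1(G)\ge0$, and consider the excess of player 1's total payoff over $ct$. Exploration contributes at most $k^2$. Conditional on any history at which punishment starts, the remaining stages contribute at most $2k\sqrt t$ in expectation. To bound the stages in between, condition on the exploration history, which determines $H$.

*Case 1: $H\notin\mathcal C$.* There are no such stages.

*Case 2: $H\in\mathcal C$ and $H\preceq_1G$.* Then $u_1(H)\le m_1(H)\le c$. The non-test stages before the first failed check produce an initial part of the prescribed sequence of outcomes, so they contribute at most 2. Tests contribute at most $\sqrt t$, and the stage of the failed check contributes at most 1.

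*Case 3: $H\in\mathcal C$, and some row $r$ of $H$ is not a row of $G$.* Whichever row $r'$ player 1 uses in a test of $r$, there is a column $s$ with $G(r',s)\ne H(r,s)$. Player 2's column is uniform and independent of that choice. Each test of $r$ therefore fails with probability at least $1/k$, given the past. Let $J$ be the index of the first test of $r$ scheduled at or after the first failed check. Then $\mathbb EJ\le k$. The number $\tau$ of stages between exploration and punishment is at most $(2kJ)^2$. These stages contribute at most

$$\mathbb E\min\{\tau,t\}\le\sqrt t\;\mathbb E\sqrt\tau\le2k^2\sqrt t.$$

In every case the expected excess is at most $7k^2\sqrt t$, as claimed. Since $m_1(G)\le u_1(G)+\varepsilon$, a deviation gains at most $\varepsilon+11k^2/\sqrt t$ at horizon $t$. □
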